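# A Universal Coupling and the Strength of Relaxations of Supermodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We compare tractable relaxations of a supermodular function with its convex hull, measuring each by the distance between its upper and lower estimators. The function may have any number of variables, each ranging over any finite set of reals. It is assumed to be a sum of arbitrary functions of at most $d$ variables. We construct a single coupling of uniform random variables, depending only on $d$, that recovers a fraction $\Omega(1/\log d)$ of the gap between the concave and convex envelopes of every such function at every point. It follows that relaxing a sum of such functions term by term loses a factor $O(\log d)$, and that the supermodular order has an approximate least element in every dimension. For fixed $d$, a cutting plane with the same guarantee at a given interior point can be computed in polynomial time. We then show that, unless P = NP, no polynomial-time method improves the order $\log d$, even for multilinear functions on the unit cube. When all coefficients are positive, a factor of order $\log d/\log\log d$ remains NP-hard to achieve.

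**Keywords** Global optimization · Multilinear function · Supermodular function · Copula · Hardness of approximation

## 1 Introduction

Global optimization solvers usually relax a nonconvex sum one term at a time, following McCormick [15]. In this work we ask how much this loses when the terms are supermodular, and whether any efficient method loses less.

Let $X=X_1\times\dots\times X_n$, where each $X_i\subset\mathbb R$ is finite. A function $\phi:X\to\mathbb R$ is *supermodular* if
$$\phi(\xi\vee\xi')+\phi(\xi\wedge\xi')\ge\phi(\xi)+\phi(\xi')\qquad\forall\,\xi,\xi'\in X,$$
and *submodular* if $-\phi$ is supermodular. It has *order at most $d$* if it is a sum of functions of at most $d$ variables each. These summands need not be supermodular. Functions of order at most one are called *separable*.

Let $\mu=(\mu_1,\dots,\mu_n)$, where $\mu_i$ is a probability distribution on $X_i$. We define
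$$\operatorname{cav}[\phi](\mu)=\max_Y\mathbb E\,\phi(Y),\qquad \operatorname{vex}[\phi](\mu)=\min_Y\mathbb E\,\phi(Y),\qquad \operatorname{chgap}[\phi]=\operatorname{cav}[\phi]-\operatorname{vex}[\phi],\tag{1}$$
where $Y$ ranges over the random vectors with marginals $\mu_i$.

If $X_i=\{\ell_i,u_i\}$, then $\mu$ is determined by its mean $x\in[\ell,u]$. In this case (1) gives the concave and convex envelopes of a multilinear function over the box [19], order means degree, and separable means affine. Multilinear functions with positive coefficients are supermodular when $\ell\ge\mathbf 0$. For larger sets $X_i$, (1) gives envelopes over a product of simplices, as used in composite relaxations [10].

The concave envelope of a supermodular function is well understood: the maximum in (1) is attained when all coordinates move together [3, 10, 13, 21, 22]. The convex envelope has no such description. For $n\ge3$ there is in general no coupling that minimizes all supermodular functions [18], and transport problems of this repulsive kind are NP-hard [2].

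Luedtke, Namazifar and Linderoth [14] proposed judging a relaxation by the ratio of its gap to $\operatorname{chgap}$. They proved that the McCormick relaxation of a bilinear function with positive coefficients has ratio below two. They also conjectured a constant ratio for the term-by-term relaxation of positive multilinear functions over nonnegative boxes. Some sign condition is needed, since Boland et al. [4] showed that the worst ratio for bilinear functions with mixed signs is $\Theta(\sqrt n)$.

The closest results for submodular functions concern the *correlation gap*. Independent sampling recovers a fraction $1-1/e$ of the largest expectation of a nonnegative monotone submodular function [1, 6]. Without monotonicity, constant factors are known if the marginals are bounded away from one or may be decreased [7, 8, 20]. These results do not control (1), where the marginals are prescribed and the benchmark is a difference of envelopes. For example, for $x_1x_2$ at $(\epsilon,1-\epsilon)$, independent sampling recovers only a fraction $\epsilon$ of the gap.

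In §2 we prove our main result. For every $d\ge2$ there is one sequence $W_1,W_2,\dots$ of uniform random variables such that
$$\operatorname{chgap}[\phi](\mu)\le O(\log d)\,\Big(\operatorname{cav}[\phi](\mu)-\mathbb E\,\phi\big(Q_1(W_1),\dots,Q_n(W_n)\big)\Big)$$
for every supermodular $\phi$ of order at most $d$ and every $\mu$. Here $Q_i$ is the quantile function of $\mu_i$. Neither the sequence nor the factor depends on the number of variables, the number of values they take, or the marginals. The proof also constructs a separable underestimator that certifies the inequality.

In §3 we show that, for each large fixed $d$, it is NP-hard to approximate $\operatorname{chgap}$ within a small multiple of $\log d$. Thus, unless P = NP, the term-by-term relaxation of sums of supermodular terms of $d$ variables has the best worst-case ratio of any polynomial-time method, up to an absolute constant. We also prove hardness within a small multiple of $\log d/\log\log d$ for positive coefficients. So, unless P = NP, no efficient relaxation has the constant ratio conjectured in [14]. Open questions are discussed in §4.

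*Notation:* We let $N=\{1,\dots,n\}$, and $e_i$ denotes a unit vector. If $\lambda$ is separable, $\lambda(\mu)$ is its expectation under any coupling of $\mu$. A *step function* on $[0,1]^n$ is constant on products of the intervals $[s_0,s_1),\dots,[s_q,1]$, for some breakpoints $0=s_0<\dots<s_q<1$. Its integral over the cube is written $\langle h\rangle$. For separable $h$ we have $\langle h\rangle=\int_0^1h(s\mathbf 1)\,ds$. We let $Q_i$ and $\bar Q_i$ be the nondecreasing and nonincreasing step functions that map the uniform distribution to $\mu_i$, and we write $Q(y)=(Q_i(y_i))_i$.

## 2 Approximation results for supermodular functions

### 2.1 Preliminaries

We use three known facts. In the first, the upper bound is that of Nemhauser, Wolsey and Fisher [17], and the lower bound is the greedy bound [3, 13].

**Lemma 1** *Let $h$ be a submodular step function. There are separable step functions $h^-\le h\le h^+$ such that*
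$$h^+(y)=h(\mathbf 0)+\sum_i\big(h(y_ie_i)-h(\mathbf 0)\big),\qquad h^-(s\mathbf 1)=h(s\mathbf 1)\quad\forall s\in[0,1].$$

*Proof* Submodularity says that the effect of raising one coordinate can only decrease when the other coordinates are raised. This gives $h\le h^+$.

For the lower bound, walk from $\mathbf 0$ to $s_q\mathbf 1$ by raising coordinates $1,\dots,n$ in turn to $s_1$, then in turn to $s_2$, and so on. Let $\delta_{ij}$ be the change in $h$ when coordinate $i$ is raised to $s_j$, and put
$$h^-(y)=h(\mathbf 0)+\sum_{(i,j):\,s_j\le y_i}\delta_{ij}.$$
Then $h^-=h$ on the diagonal. To prove $h^-(y)\le h(y)$, we may assume that each $y_i$ is a breakpoint. As $w$ follows the walk, $y\wedge w$ moves from $\mathbf 0$ to $y$, and it moves exactly in the steps with $s_j\le y_i$. In such a step, $h(y\wedge w)$ changes by at least $\delta_{ij}$. □

**Theorem 1 ([9])** *Let $f\ge0$ be submodular on a product of chains, and let $\xi,\xi'$ be two points. If $Z$ takes each coordinate from $\xi$ or $\xi'$, independently and with equal probability, then $f(\xi)\le4\,\mathbb Ef(Z)$.*

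This is the random-set theorem of [9], applied to the vertices of the box $[\xi\wedge\xi',\xi\vee\xi']$.

The third fact is Markov's inequality [5]. A polynomial $\psi$ of degree at most $d$ satisfies
$$\max_{[0,T]}|\psi'|\le\frac{2d^2}{T}\max_{[0,T]}|\psi|.\tag{2}$$

### 2.2 Separable overestimators

Fix $R\subseteq N$ and write $y\in[0,1]^n$ as $(u,v)$, where $u$ holds the coordinates in $R$. We call a step function $g(u,v)$ *admissible* if it is nonnegative and becomes submodular when the order of every coordinate of $v$ is reversed. Thus $g$ is submodular in $u$, submodular in $v$, and
$$g(u',v)-g(u,v)\ \text{ is nondecreasing in } v\text{ whenever }u'\ge u.\tag{3}$$
Property (3) is symmetric in $u$ and $v$. The nondecreasing coordinatewise substitutions used below preserve admissibility and do not increase the order.

For $z=(a,b)$ define
$$U_z(u)=g(a\vee u,b)-g(z),\qquad V_z(v)=g(a,b\vee v)-g(z),$$
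$$D_z(u,v)=g(a\vee u,b\vee v)-g(z)-U_z(u)-V_z(v).$$
The functions $U_z$ and $V_z$ are submodular, so Lemma 1 provides separable bounds $U_z^\pm$ and $V_z^\pm$. The interaction term $D_z$ is nonnegative by (3).

We choose $z$ at random. Let $\theta_1,\dots,\theta_n$ be independent and uniform on $[0,1]$. For $\tau>0$, let $(a^\tau,b^\tau)$ be the vector with coordinates
$$\max\{0,\,1-\theta_i/\tau\},$$
and let $(a^0,b^0)=\mathbf 0$. This vector is nondecreasing in $\tau$. Also, $a^\sigma$ is independent of $b^{\sigma'}$ for all $\sigma,\sigma'$.

**Lemma 2** *Let $g$ be admissible, fix $b$ and $\tau>0$, and let $z=(a^\tau,b)$. Then*
$$\mathbb E\langle U_z^+\rangle\le\frac{\mathbb E\,g(z)}\tau\qquad\text{and}\qquad-\langle U_z^-\rangle\le\frac{g(z)}\tau .$$
*The symmetric statements hold for $V_z^\pm$ when $z=(a,b^\tau)$.*

*Proof* We have $\langle U_z^-\rangle=\int_0^1U_z(s\mathbf 1)\,ds$. The integrand is at least $-g(z)$, and it vanishes for $s\le1-1/\tau$. This proves the second inequality.

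For the first, write $a=a^\tau$ and put $a_i'=\max\{0,1-\sqrt{\theta_i}/\tau\}\le a_i$. Let $u_i$ be an independent uniform variable. On $[0,1]$, the distribution functions of $a_i$, $a_i\vee u_i$ and $a_i'$ are
$$F(s)=\max\{0,1-\tau(1-s)\},\qquad sF(s),\qquad F(s)+\tau(1-s)F(s).$$
Hence every bounded measurable $G$ satisfies
$$\tau\,\mathbb E\big[G(a_i\vee u_i)-G(a_i)\big]=\mathbb E\big[G(a_i)-G(a_i')\big].$$
Apply this to each coordinate, conditionally on the others, and sum. We obtain
$$\tau\,\mathbb E\langle U_z^+\rangle=\mathbb E\sum_{i\in R}\big[g(a,b)-g(a-(a_i-a_i')e_i,\,b)\big]\le\mathbb E\big[g(a,b)-g(a',b)\big]\le\mathbb E\,g(z).$$
The first inequality uses submodularity in $u$, and the second uses $g\ge0$. □

A *charge of $g$ at scale $\tau$* is a quantity
$$\frac1\tau\,\mathbb E\,g(a^\sigma,b^{\sigma'})\qquad\text{with parameters }0\le\sigma,\sigma'\le\tau .$$
The next lemma bounds the interaction term by raising $a$ and $b$ alternately.

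**Lemma 3** *Let $\tau_0>0$ and $\tau_k=2^k\tau_0$ for $k=0,\dots,p$. Suppose that the admissible function $g$ does not depend on $u$ in the region $u\ge(1-1/\tau_p)\mathbf 1$. Let $\tau_{-1}\in\{0,\tau_0\}$, and put $z_k=(a^{\tau_k},b^{\tau_k})$ and $z_k'=(a^{\tau_{k-1}},b^{\tau_k})$. Then*
$$D_{z_0'}\le\sum_{k=0}^p\big(V^+_{z_k}-V^-_{z_k'}\big)+\sum_{k=0}^{p-1}\big(U^+_{z_{k+1}'}-U^-_{z_k}\big).\tag{4}$$
*The expected integral of the right side is at most a sum of five charges of $g$ at each scale $\tau_0,\dots,\tau_p$.*

*Proof* We have $D_{(a,b)}(u,v)=V_{(a\vee u,b)}(v)-V_{(a,b)}(v)$, and $V_{(a,b)}(v)$ is nondecreasing in $a$ by (3). So for $a\le a'$,
$$D_{(a,b)}\le D_{(a',b)}+V_{(a',b)}-V_{(a,b)}.$$
This inequality and its mirror image give
$$D_{z_k'}\le D_{z_k}+V_{z_k}-V_{z_k'},\qquad D_{z_k}\le D_{z_{k+1}'}+U_{z_{k+1}'}-U_{z_k}.$$
The hypothesis on $g$ implies $D_{z_p}=0$. Adding the inequalities and applying Lemma 1 yields (4).

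By Lemma 2 and $\tau_{k+1}=2\tau_k$, the expected integral is at most
$$\sum_{k=0}^p\frac{2\,\mathbb E\,g(z_k)+3\,\mathbb E\,g(z_k')}{\tau_k}.\qquad\square$$

Used directly, Lemma 3 would lose a factor equal to the number of scales, which is unbounded when the marginals have rare values. We therefore cut the range of every variable into bands, each involving only $O(\log d)$ scales.

Fix $d\ge2$ and let
$$r=\lceil4\log_2d\rceil+1,\qquad\epsilon_m=2^{-mr}.$$
Given $\gamma\in[0,1]^n$, define *caps* $c^1\le c^2\le\cdots$ by
$$c_i^m=1-\epsilon_m(1+\gamma_i)/2 .$$
Put $g_0(y)=g(y\wedge c^1)$. For $m\ge1$ put
$$g_m(u,v)=g(\hat u\wedge c^{m+1},\,v\wedge c^{m+1}),\qquad g_m'(u,v)=g(u\wedge c^{m+1},\,\hat v\wedge c^{m+1}),$$
where $\hat y_i=y_i$ if $y_i\ge c_i^m$, and $\hat y_i=0$ otherwise. Caps are restricted to the relevant coordinates.

**Lemma 4** *Let $g$ be admissible and of order at most $d$. There is a separable $L_g\ge g$ such that $\langle L_g\rangle$ is at most the sum of the following charges.*

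- *Band $0$: at most $32$ charges of $g_0$ at each of the scales $2^{-1},2^0,\dots,2^{r+1}$.*
- *Band $m\ge1$: at most $8$ charges of $g_m$ and $8$ charges of $g'_m$ at each of the scales $2^k$, $(m-1)r\le k\le(m+1)r+1$.*

*Each parameter of a charge is zero or a scale of its band. The list of scales and parameters depends only on $d$.*

*Proof* For large $m$, every coordinate of $c^m$ exceeds all breakpoints of $g$. Hence
$$g(y)=g_0(y)+\sum_{m\ge1}\big[g(y\wedge c^{m+1})-g(y\wedge c^m)\big],\tag{5}$$
and only finitely many terms are needed. We bound each by a separable function and let $L_g$ be the sum of these bounds, averaged over $\theta$.

*Band 0.* Let $z=(a^{1/2},b^{1/2})$. Its coordinates are independent, and each is zero with probability $1/2$ and uniform otherwise. Theorem 1, applied conditionally on the uniform values, gives
$$g_0(y)\le4\,\mathbb E\,g_0(z\vee y)\le4\,\mathbb E\big[g_0(z)+U_z^+(u)+V_z^+(v)+D_z(u,v)\big],$$
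where $U,V,D$ refer to $g_0$. The first three terms cost at most one charge each at scale $1/2$, by Lemma 2. We bound the last by Lemma 3, with $\tau_{-1}=\tau_0=1/2$ and $\tau_p=2/\epsilon_1$. This gives at most $4(3+5)=32$ charges at each scale.

*Band $m\ge1$.* By (3), the $m$th term of the sum in (5) is at most
$$I=g(u\wedge c^{m+1},v\wedge c^{m+1})-g(u\wedge c^m,v\wedge c^{m+1})$$
plus the same expression with the roles of $u$ and $v$ exchanged. We bound $I$ using charges of $g_m$. The other expression is bounded symmetrically using $g'_m$.

Write $h=g_m$ and $\tilde h(u,v)=g(\hat u\wedge c^m,v\wedge c^{m+1})$. Both functions are admissible, and $h(\mathbf 0,v)=\tilde h(\mathbf 0,v)$. Let
$$\tau_0=2^{(m-1)r},\qquad T=2^{mr},\qquad b=b^{\tau_0},\qquad z=(\mathbf 0,b).$$

The vectors $u\wedge c^{m+1}$ and $u\wedge c^m$ agree wherever $u_i<c_i^m$. Lowering those coordinates to zero can only increase $I$, by submodularity in $u$. Using this and then (3),
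$$I\le h(u,v)-\tilde h(u,v)\le h(u,b\vee v)-\tilde h(u,b\vee v).$$
Subtract $h(\mathbf 0,b\vee v)=\tilde h(\mathbf 0,b\vee v)$ from both terms on the right. With $U,D$ referring to $h$ and $\tilde U,\tilde D$ to $\tilde h$, we get
$$I\le\big(U_z+D_z\big)-\big(\tilde U_z+\tilde D_z\big)\le D_z-\tilde U_z^-+U_z^+ .\tag{6}$$

We treat the three terms of (6) in order. Lemma 3, with $\tau_{-1}=0$ and $\tau_p=2/\epsilon_{m+1}$, bounds $D_z$ at the cost of five charges at each scale.

Next, $\tilde U_z(s\mathbf 1)$ vanishes for $s<1-\epsilon_m$ and is always at least $-h(z)$. Therefore
$$-\langle\tilde U_z^-\rangle\le\epsilon_mh(z)\le h(z)/\tau_0,$$
which costs one charge at scale $\tau_0$.

It remains to bound $\langle U_z^+\rangle$. This is the only place where the order of $g$ is used. Fix $b$, and let $\psi(\tau)=\mathbb E\,h(a^\tau,b)$ for $0\le\tau\le T$. Recall that $h$ depends on $u$ only through $\hat u$. Since $c_i^m\ge1-1/T$, the variable $\hat a_i^\tau$ is distributed as $\hat a_i^T$ with probability $\tau/T$, and is zero otherwise.

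Thus $\psi(\tau)$ is the average over $a^T$ of the multilinear extension, evaluated at $(\tau/T)\mathbf 1$, of the set function
$$S\mapsto h\Big(\sum_{i\in S}a_i^Te_i,\ b\Big).$$
This extension is nonnegative, has degree at most $d$, and has nonpositive second partial derivatives. Hence $\psi$ is a nonnegative concave polynomial of degree at most $d$ on $[0,T]$. Moreover,
$$\psi'(0)=\frac1T\sum_{i\in R}\mathbb E\big[h(a_i^Te_i,b)-h(\mathbf 0,b)\big]=\langle U_z^+\rangle .$$

Concavity and nonnegativity give $\max\psi\le2\psi(T/2)$. Applying (2) twice gives $|\psi''|\le8d^4\psi(T/2)/T^2$. Taylor's formula on $[0,\tau_0]$, together with $\psi(0)\ge0$ and $T/\tau_0=2^r\ge2d^4$, now yields
$$\psi'(0)\le\frac{\psi(\tau_0)}{\tau_0}+\frac{4d^4\tau_0}{T^2}\,\psi(T/2)\le\frac{\psi(\tau_0)}{\tau_0}+\frac{\psi(T/2)}{T/2}.$$
After averaging over $b$, this is one charge at scale $\tau_0$ and one at scale $T/2$. No scale receives more than eight charges. □

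### 2.3 The universal coupling

We can now prove the main result. Let
$$K_d=1152(r+4)=O(\log d).$$
We have not tried to optimize the constant.

**Theorem 2** *For every $d\ge2$ there is an exchangeable sequence $W_1,W_2,\dots$ of uniform random variables on $[0,1]$ with the following property. Let $\phi:X\to\mathbb R$ be supermodular and of order at most $d$, and let each $\mu_i$ have support $X_i$. Then there is a separable $\lambda\le\phi$ such that*
$$\operatorname{chgap}[\phi](\mu)\le\operatorname{cav}[\phi](\mu)-\lambda(\mu)\le K_d\big(\operatorname{cav}[\phi](\mu)-\mathbb E\,\phi(Q(W))\big)\le K_d\operatorname{chgap}[\phi](\mu),\tag{7}$$
*where $W=(W_1,\dots,W_n)$. For fixed $d$, the function $\lambda$ can be computed in polynomial time from rational $\mu$ and rational tables of the summands of $\phi$.*

*Proof* The first and last inequalities in (7) follow from (1). We prove the middle one in four steps. The computation of $\lambda$ is described in the appendix.

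*Normalization.* Apply Lemma 1 to $-\phi\circ Q$. The lower bound depends on $y_i$ only through $Q_i(y_i)$, because $\delta_{ij}=0$ unless $Q_i$ jumps at $s_j$. We obtain a separable $\bar\phi\ge\phi$ on $X$ that agrees with $\phi$ at every point $Q(s\mathbf 1)$. Therefore
$$\operatorname{cav}[\phi](\mu)=\bar\phi(\mu)=\int_0^1\phi(Q(s\mathbf 1))\,ds.\tag{8}$$
The function $f=\bar\phi-\phi$ is nonnegative, submodular and of order at most $d$. It suffices to find a separable $L\ge f$ with
$$L(\mu)\le K_d\,\mathbb Ef(Q(W)),\tag{9}$$
for then $\lambda=\bar\phi-L$ satisfies (7).

*The overestimator.* Choose $R\subseteq N$ uniformly, and choose $B$ and $\gamma$ uniformly in $[0,1]^n$. These choices are independent of each other and of $\theta$. Put $\beta=Q(B)$ and
$$g(u,v)=f\big(\beta_R\vee Q(u),\ \beta_{N\setminus R}\wedge\bar Q(v)\big).$$
This function is admissible and of order at most $d$, so Lemma 4 provides $L_g$.

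Given $\xi\in X$, draw $y_i$ uniformly from $Q_i^{-1}(\xi_i)$ if $i\in R$, and from $\bar Q_i^{-1}(\xi_i)$ otherwise. Define
$$L(\xi)=4\,\mathbb E\,L_g(y).$$
Then $L$ is separable and $L(\mu)=4\,\mathbb E\langle L_g\rangle$. Given $\beta$, the value $g(y)$ is the value of $f$ at a point that takes each coordinate from $\xi$ or $\beta$, independently and with equal probability. Theorem 1 gives
$$L(\xi)\ge4\,\mathbb E\,g(y)\ge f(\xi).$$

*The charges as product distributions.* Index the charges of Lemma 4 by $j$, and let $\tau_j$ be their scales. Charge $j$ evaluates $g$ at a random point $y$, obtained from some $(a^\sigma,b^{\sigma'})$ by the truncations of its band. Define
$$W_i^j=\begin{cases}B_i\vee y_i,& i\in R,\\ B_i\wedge(1-y_i),& i\notin R.\end{cases}$$
The only possible atom of $y_i$ is zero, so $g(y)=f(Q(W^j))$ almost surely.

Each $W_i^j$ is the same function of $B_i,\gamma_i,\theta_i$ and the indicator of $i\in R$. Hence the coordinates of $W^j$ are independent with a common law $\nu_j$. This law does not depend on $n$, $\mu$ or $f$. We have shown that
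$$L(\mu)\le4\sum_j\frac1{\tau_j}\,\mathbb Ef(Q(W^j)).\tag{10}$$

*The marginals.* Let charge $j$ belong to band $m\ge0$. A nonzero value of $y_i$ lies in
$$J_m=\{s\in[0,1]\mid\epsilon_{m+1}/2\le1-s\le\epsilon_{m-1}\},$$
and it arises in one of two ways.

- It may be an unchanged coordinate of $(a^\sigma,b^{\sigma'})$. This contributes density at most $\tau_j$.
- It may be the cap $c_i^{m+1}$. The cap has density $2/\epsilon_{m+1}$, and given its value it is reached with probability at most $\tau_j\epsilon_{m+1}$. This contributes density at most $2\tau_j$.

Either $W_i^j=B_i$, or $y_i\ne0$ and $W_i^j$ equals $y_i$ or $1-y_i$ according to whether $i\in R$. So the density of $\nu_j$ at $w$ is at most
$$1+\tfrac32\,\tau_j\big(\mathbb 1[w\in J_m]+\mathbb 1[1-w\in J_m]\big).$$

Every point lies in at most three of the sets $J_m$, and every band has at most $32(r+3)$ charges. Also $\sum_j1/\tau_j\le128+64$. Hence the measure $\sum_j\nu_j/\tau_j$ has density at most
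$$192+288(r+3)<K_d/4 .$$
It follows that the uniform distribution on $[0,1]$ can be written as a mixture
$$\sum_j\frac4{K_d\tau_j}\,\nu_j+\omega\,\nu_*,$$
with $\omega>0$ and $\nu_*$ a probability distribution.

Choose one component of this mixture according to its weight, and draw $W_1,W_2,\dots$ independently from it. The sequence is exchangeable, and each $W_i$ is uniform. Since $f\ge0$, inequality (10) implies (9). □

For a supermodular multilinear function of degree $d$, the function $\lambda$ is an affine underestimator on the whole box. It is therefore a valid cutting plane whose gap at the given interior point is within $K_d$ of the best possible. No decomposition into supermodular terms is required.

When such a decomposition is available, the same guarantee holds for the standard relaxation at all points at once.

**Corollary 1** *Let $\phi=\sum_t\phi_t$ be a finite sum, where each $\phi_t:X\to\mathbb R$ is supermodular and of order at most $d$. Then for every $\mu$,*
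$$\sum_t\operatorname{chgap}[\phi_t](\mu)\le K_d\operatorname{chgap}[\phi](\mu).$$

*Proof* Delete from each $X_i$ the values of probability zero. By (8), the concave envelope is additive over supermodular functions. Since the same $W$ serves every term, (7) gives
$$\sum_t\operatorname{chgap}[\phi_t](\mu)\le K_d\big(\operatorname{cav}[\phi](\mu)-\mathbb E\,\phi(Q(W))\big)\le K_d\operatorname{chgap}[\phi](\mu).\qquad\square$$

Because $K_d$ does not depend on the sets $X_i$, we can also pass to arbitrary marginals. The proof is in the appendix.

**Corollary 2** *Let $Y$ be any random vector in $\mathbb R^n$, and let $Q_i$ be the quantile function of $Y_i$. If $\phi:\mathbb R^n\to\mathbb R$ is bounded, continuous, supermodular and of order at most $d$, then*
$$\mathbb E\,\phi(Q(W))\le\Big(1-\frac1{K_d}\Big)\int_0^1\phi(Q(s\mathbf 1))\,ds+\frac1{K_d}\,\mathbb E\,\phi(Y).$$

For $d=n$ the condition on the order is vacuous. So one copula lies below every mixture that puts weight $1/K_n$ on an arbitrary copula and the rest on the comonotone copula, in the supermodular order. It is an approximate substitute for the countermonotone coupling, which has no general analogue for $n\ge3$.

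### 2.4 A worst-case example

We now show that $K_d$ has the right order. Here and in §3, the variables of a multilinear function on the unit cube are divided into two groups. We write $u_i=x_i$ in the first group and $v_j=1-x_j$ in the second. Let
$$\operatorname{OR}_I(u)=1-\prod_{i\in I}(1-u_i).$$
The product $\operatorname{OR}_I(u)\operatorname{OR}_J(v)$ is submodular in $u$, submodular in $v$, and satisfies (3). It is therefore submodular in $x$.

Let $g$ be a nonnegative combination of such products. A point with $u,v\le\frac12\mathbf 1$ is the midpoint of $(2u,\mathbf 0)$ and $(\mathbf 0,2v)$, where $g$ vanishes. At such a point
$$\operatorname{chgap}[-g]=\operatorname{cav}[g].\tag{11}$$

*Example 1* Let $M\ge2$ be a power of two, and let $u$ and $v$ have $M$ coordinates each. Define
$$g=\sum_{k\in\{1,2,4,\dots,M\}}\frac1k\,\mathbb E\big[\operatorname{OR}_I(u)\operatorname{OR}_J(v)\big],$$
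where $I$ and $J$ are independent uniform $k$-subsets. Consider the point $u=v=\mathbf 1/M$.

Each product has gap $k/M$, since its two factors can be made to equal one on the same event of probability $k/M$. The term-by-term gap is therefore $\log_2(2M)/M$.

At a vertex, let $t=(\sum_iu_i+\sum_jv_j)/M$. Then
$$g\le\sum_k\frac{\min\{1,kt\}^2}k\le4t.$$
Since $t$ is linear, (11) gives $\operatorname{chgap}[-g]\le8/M$. The ratio is thus at least $\frac18\log_2d$ for $d=2M$. Hence the order $\log d$ cannot be improved in Theorem 2 or in either corollary.

## 3 Limits of polynomial-time relaxations

An algorithm *approximates the gap within a factor $K$* if, given $\phi$ and $x$, it returns a number between $\operatorname{chgap}[\phi](x)$ and $K\operatorname{chgap}[\phi](x)$. Any relaxation that can be evaluated in polynomial time and has gap ratio at most $K$ is such an algorithm.

### 3.1 Preliminaries

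A *unique game* consists of a bipartite graph with sides $C$ and $C'$, a probability distribution on its edges, and a permutation $\pi_{cw}$ of an alphabet $\Sigma$ for each edge $(c,w)$. A labeling $\ell:C\cup C'\to\Sigma$ satisfies the edge if $\pi_{cw}(\ell(w))=\ell(c)$. The *value* of the game is the largest probability of the edges satisfied by one labeling.

The following consequence of the 2-to-2 Games Theorem is unconditional. We do not use the Unique Games Conjecture.

**Theorem 3 ([12])** *For every $\epsilon\in(0,1/3)$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish unique games of value at least $1/3$ from those of value at most $\epsilon$.*

Let $[M]=\{1,\dots,M\}$, and give $[M]^\Sigma$ the uniform distribution. For a function $F$ on this space, $T_\rho F(z)$ is its expectation when each coordinate of $z$ is independently kept with probability $\rho$ and resampled otherwise. The *influence* $\operatorname{Inf}_i(F)$ is the expected variance of $F$ in coordinate $i$.

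**Theorem 4 ([16, Theorem 4.4])** *For every $M\ge2$ and $\eta>0$ there is $\kappa\in(0,1)$, independent of $\Sigma$, such that every $F:[M]^\Sigma\to[0,1]$ with mean $t$ and all influences at most $\kappa$ satisfies*
$$\mathbb E[F\cdot T_{1/3}F]\le t^{3/2}+\eta .$$

In [16] the first term on the right is the noise stability of a Gaussian halfspace of measure $t$. By Gaussian hypercontractivity this is at most $t^{2/(1+1/3)}=t^{3/2}$.

Fix $d$, and let $M=2^s$ be the largest power of two not exceeding $d$. Put
$$\mathcal K=\{1,2,4,\dots,M/2\},\qquad\eta=\frac1{(s^2+2)M},\qquad\epsilon=\frac{\eta\kappa^2}8,$$
where $\kappa$ comes from Theorem 4. Note that $|\mathcal K|=s$. Take a game as in Theorem 3, and let $E=C'\times[M]^\Sigma$.

A *probe* of $(c,z)\in C\times[M]^\Sigma$ is the following random element of $E$. Choose an edge $(c,w)$ conditionally on $c$. Obtain $z'$ from $z$ by keeping each coordinate with probability $1/2$ and resampling it otherwise. Return $(w,z'\circ\pi_{cw})$.

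A *$k$-test* chooses $c$ as the end of a random edge and chooses independent uniform $z_1,\dots,z_k$. It then draws two probes $p_i,p_i'$ of each $(c,z_i)$, all conditionally independent. We write $I=\{p_1,\dots,p_k\}$ and $J=\{p_1',\dots,p_k'\}$.

Part (ii) of the next lemma uses the influence-decoding argument of Khot et al. [11].

**Lemma 5**

*(i) Suppose that a labeling $\ell$ has value at least $1/3$. Give $(w,z)\in E$ the color $z(\ell(w))$, and let $j$ be an independent uniform color. For each $k\in\mathcal K$, with probability at least $k/(72M)$, a $k$-test has an index $i$ such that $z_i(\ell(c))=j$ and both $p_i$ and $p_i'$ have color $j$.*

*(ii) Suppose that the value is at most $\epsilon$, and let $S\subseteq E$. Let $G_c(z)$ be the probability that a probe of $(c,z)$ lies in $S$, and let $t_c=\mathbb E\,G_c$. Call $c$ good if $\mathbb E\,G_c^2\le t_c^{3/2}+\eta$. Then $c$ is good with probability at least $1-\eta$.*

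*Proof* (i) Let $q_c$ be the conditional probability that an edge at $c$ is satisfied. An index $i$ has the required property if $z_i(\ell(c))=j$ and both of its probes use satisfied edges and keep coordinate $\ell(c)$. Given $c$ and $j$, these $k$ events are independent, and each has probability $q_c^2/(4M)$. Since $k\le M$, their union has probability at least $kq_c^2/(8M)$. Finally, $\mathbb E\,q_c^2\ge1/9$.

(ii) Let $S_w$ be the indicator of $\{z\mid(w,z)\in S\}$, and let $\rho=\sqrt3/2$. Define
$$F_c(z)=\mathbb E_{w\mid c}\,(T_\rho S_w)(z\circ\pi_{cw}).$$
Then $G_c=T_{1/\sqrt3}F_c$. So $F_c$ has mean $t_c$, and $\mathbb E\,G_c^2=\mathbb E[F_c\cdot T_{1/3}F_c]$.

If $c$ is not good, Theorem 4 gives a coordinate of influence greater than $\kappa$ on $F_c$. Use it as the label $\ell(c)$. Influence is convex in the function and is at most one here. Hence, with probability at least $\kappa/2$ over $w$, the coordinate $\pi_{cw}^{-1}(\ell(c))$ has influence at least $\kappa/2$ on $T_\rho S_w$.

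The influences of $T_\rho S_w$ sum to at most $\max_{k\ge1}k\rho^{2k}\le2$. So at most $4/\kappa$ coordinates have influence at least $\kappa/2$. Label $w$ by one of them at random, and choose all remaining labels arbitrarily. The expected value of this labeling is at least $\Pr[c\text{ is not good}]\,\kappa^2/8$. It is also at most $\epsilon$, which proves the claim. □

### 3.2 Sums of supermodular terms

**Theorem 5** *There are absolute constants $c_0>0$ and $d_0$ such that the following holds for each fixed $d\ge d_0$. Given a multilinear function on the unit cube, written as a sum of supermodular terms of at most $d$ variables each, and a rational interior point, it is NP-hard to approximate the gap within a factor $c_0\log d$.*

*Proof* Introduce variables $u_p$ and $v_p$ for $p\in E$. Let $\phi=-g$, where
$$g=\sum_{k\in\mathcal K}\frac1k\,\mathbb E_{k\text{-test}}\big[\operatorname{OR}_I(u)\operatorname{OR}_J(v)\big].$$
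Each term has at most $M\le d$ variables. Since $M$ and $\Sigma$ are fixed, $\phi$ can be written down in polynomial time. Consider the point at which all $u_p$ and $v_p$ equal $1/M$. By (11), the gap there is $\operatorname{cav}[g]$.

Suppose that the value of the game is at least $1/3$. Choose a uniform color $j$, and set $u_p=v_p=1$ exactly when $p$ has color $j$. This random vertex has the required mean. Lemma 5(i) gives
$$\operatorname{cav}[g]\ge\frac s{72M}.\tag{12}$$

Now suppose that the value is at most $\epsilon$. Fix a vertex $(u,v)$ and apply Lemma 5(ii) to $S=\{p\mid u_p=1\text{ or }v_p=1\}$. Condition on $c$ and write $t=t_c$. A union bound over the pairs $(p_i,p'_{i'})$ shows that the $k$th summand of $g$ is at most
$$\min\{1/k,\ \mathbb E\,G_c^2+kt^2\}.$$
If $t=0$, all summands vanish. If $c$ is good and $t>0$, their sum is at most
$$\sum_{k\le1/t}\big(t^{3/2}+\eta+kt^2\big)+\sum_{k>1/t}\frac1k\le6t+s\eta ,$$
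where we used $1+\log_2(1/t)\le2/\sqrt t$. If $c$ is not good, the sum is at most two. Therefore
$$g(u,v)\le6\,\mathbb E\,t_c+(s+2)\eta\le6\,\mathbb E_p[u_p+v_p]+\frac1M,$$
where $p$ is a probe of a random $(c,z)$.

The right side is affine in $(u,v)$, so $\operatorname{cav}[g]\le13/M$. Comparing with (12), any factor smaller than $s/936$ would distinguish the two cases of Theorem 3. □

For fixed $d$, the term-by-term relaxation is a linear program of polynomial size. Corollary 1 and Theorem 5 show that its worst-case ratio on this class is optimal up to an absolute constant, unless P = NP.

### 3.3 Multilinear functions with positive coefficients

The functions in Theorem 5 have coefficients of both signs when expanded into monomials. We now treat the class in the conjecture of [14].

**Theorem 6** *There are absolute constants $c_1>0$ and $d_1$ such that the following holds for each fixed $d\ge d_1$. Given a multilinear function on the unit cube with positive coefficients and degree at most $d$, and a rational interior point, it is NP-hard to approximate the gap within a factor $c_1\log d/\log\log d$.*

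*Proof* Keep the variables $v_p$. Introduce one variable $u_\omega$ for every tuple $\omega=(k,c,z_1,\dots,z_k)$ with $k\in\mathcal K$, and let
$$g=\sum_{k\in\mathcal K}\frac1k\,\mathbb E_{k\text{-test}}\big[u_\omega\operatorname{OR}_J(v)\big].$$
In the original variables,
$$-u_\omega\operatorname{OR}_J(v)=x_\omega\prod_{p\in J}x_p-x_\omega .$$
Dropping the linear terms from $-g$ does not change the gap. It leaves a function $\phi$ with positive coefficients and degree at most $M/2+1\le d$. Consider the point $u_\omega=k/M$, $v_p=1/M$. By (11), the gap is again $\operatorname{cav}[g]$.

Suppose that the value of the game is at least $1/3$. For each $\omega$, fix a set $A_\omega$ of exactly $k$ colors that contains $z_1(\ell(c)),\dots,z_k(\ell(c))$. Choose a uniform color $j$. Set $u_\omega=1$ exactly when $j\in A_\omega$, and $v_p=1$ exactly when $p$ has color $j$. This random vertex has the required mean, and Lemma 5(i) again gives (12).

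Suppose that the value is at most $\epsilon$. Fix a vertex, apply Lemma 5(ii) to $S=\{p\mid v_p=1\}$, and condition on a good $c$. Write $t=t_c$, and let $\alpha_k$ be the average of $u_\omega$ over $z_1,\dots,z_k$.

The $k$th summand $\Gamma_k$ of $g$ satisfies two bounds. The first is $\Gamma_k\le\min\{t,1/k\}$. The second follows from the union bound, Cauchy–Schwarz and the independence of the $z_i$:
$$\Gamma_k\le\frac1k\,\mathbb E\Big[u_\omega\sum_{i=1}^kG_c(z_i)\Big]\le\alpha_kt+\sqrt{\frac{\alpha_k}k\,\mathbb E\,G_c^2}\le\alpha_kt+\frac{\alpha_k}{sk}+\frac s4\big(t^{3/2}+\eta\big).\tag{13}$$

If $t>s^{-4}$, the first bound gives $\sum_k\Gamma_k\le(4\log_2s+3)t$.

If $t\le s^{-4}$, we use the first bound for those $k$ with $kt>1/s$. They contribute at most $(\log_2s+3)t$. For the remaining $k$ we have $\alpha_kt\le\alpha_k/(sk)$. By (13) and $s^2t^{3/2}\le t$, they contribute at most $\frac2s\sum_k\alpha_k/k+t+s^2\eta$.

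In both cases,
$$\sum_k\Gamma_k\le(4\log_2s+4)\,t+\frac2s\sum_k\frac{\alpha_k}k+s^2\eta .$$
If $c$ is not good, the sum is at most two, which adds at most $2\eta$ on average.

The quantities $t_c$ and $\alpha_k$ are linear in $(u,v)$. At the given point they equal $1/M$ and $k/M$. Hence
$$\operatorname{cav}[g]\le\frac{4\log_2s+7}M .$$
Comparing with (12), it is NP-hard to achieve any factor smaller than $s/\big(72(4\log_2s+7)\big)$. □

## 4 Concluding remarks

For supermodular functions of order $d$, the best gap ratio attainable in polynomial time is $\Theta(\log d)$, unless P = NP. The upper bound depends neither on the dimension nor on how finely the variables are discretized, and one coupling establishes it for all functions and all marginals. For sums of supermodular terms of $d$ variables, no efficient strengthening of the term-by-term relaxation improves the worst case by more than a constant factor, again unless P = NP. Such strengthenings may still help considerably on particular instances.

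Our constants are large, and we have not tested the cuts numerically. Two questions remain. The first is to find the best constant in Corollary 2, even for three variables. The second concerns supermodular functions of fixed order that do not split into supermodular terms of few variables. For these, Theorem 2 gives one cut for each point, and we do not know whether a single formulation of polynomial size achieves the same ratio everywhere.

## 5 Appendix

### 5.1 Computation of the underestimator in Theorem 2

The function $\bar\phi$ is obtained from the walk in Lemma 1 in polynomial time, so it remains to compute $L$.

Let $\mu_{\min}$ be the smallest probability in $\mu$. Only the terms of (5) with $\epsilon_m\ge\mu_{\min}$ are needed. Thus $L$ is a sum of polynomially many expectations of constants and of functions of the form $U_z^\pm$ and $V_z^\pm$.

The formulas in Lemma 1 make sense for every step function. They are linear in that function and are unaffected by redundant breakpoints. We may therefore compute the contribution of each summand of $f$ separately.

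A summand that depends on a set $J$ of at most $d$ coordinates involves only the random choices indexed by $J$. Enumerate $R\cap J$ and $\beta_J$. Each remaining integrand is a function of $(\gamma_i,\theta_i,y_i)_{i\in J}$. Its value is determined by the relative order of the breakpoints of $Q_i$ and $\bar Q_i$ and of $O(d)$ numbers of the form $y_i$, $c_i^m$ and $1-\theta_i/\tau$.

The integrand is therefore constant on the cells of an arrangement of polynomially many rational hyperplanes in dimension at most $3d$. For fixed $d$, these cells and their volumes can be computed exactly in polynomial time. □

### 5.2 Proof of Corollary 2

For a positive integer $q$, let
$$\rho_q(t)=\max\{-q,\min\{q,\lfloor qt\rfloor/q\}\}.$$
This map is nondecreasing and takes finitely many values. So $\rho_q(Y_i)$ has finite support, and its quantile function equals $\rho_q\circ Q_i$ almost everywhere.

Apply (7) and (8) to these marginals, and bound the convex envelope from above by $\mathbb E\,\phi(\rho_q(Y))$. After rearranging, we obtain the claimed inequality with $\rho_q$ applied to every coordinate of every argument of $\phi$. Letting $q\to\infty$ proves the corollary by dominated convergence. □
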